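# Parity-dependent stepsizes admit arbitrarily large inertia in the alternated inertial subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Tan and Cho proved that an alternated inertial subgradient extragradient method converges weakly for pseudomonotone variational inequalities when the inertial coefficients stay below a constant smaller than $1/2$. We keep their iteration and their hypotheses on the problem. We change only the stepsizes, which now depend on the parity of the step and on the next inertial coefficient. Weak convergence then holds for every nonnegative coefficient sequence $\{a_k\}$ that does not tend to infinity. For bounded stepsize sequences prescribed in advance, this condition is also necessary. If the mapping is Lipschitz and monotone, or Lipschitz and pseudomonotone in finite dimension, the coefficients may tend to infinity provided that $\sum_k(1+a_k)^{-2}=\infty$. This condition is necessary when the stepsizes are bounded and those of the odd steps are nonincreasing.

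*2020 Mathematics Subject Classification.* 47H05, 47J20, 47J25.

*Key words and phrases.* Pseudomonotone variational inequality, alternated inertia, subgradient extragradient method, unbounded inertial coefficients.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $A:\mathcal H\to\mathcal H$. We write $VI(C,A)$ for the set of points $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Korpelevich's extragradient method [7] finds such a point with two projections onto $C$ per step. Censor, Gibali and Reich [4] replaced the second one by a projection onto a half-space. Mu and Peng [9] proposed applying the inertial extrapolation of Alvarez and Attouch [1] at every other step only. Combining these ideas, Zhou, Tan and Cho [15] studied the iteration

$$
\begin{cases}
w_n=x_n\ \ (n\text{ even}),\qquad w_n=x_n+\alpha_n(x_n-x_{n-1})\ \ (n\text{ odd}),\\
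y_n=P_C(w_n-\lambda_nAw_n),\\
T_n=\{x\in\mathcal H:\langle w_n-\lambda_nAw_n-y_n,\,x-y_n\rangle\le0\},\\
x_{n+1}=P_{T_n}(w_n-\lambda_nAy_n).
\end{cases}\tag{1.1}
$$

They chose $\lambda_n$ by a self-adaptive rule or an Armijo rule, each with a parameter $\mu\in(0,1)$. For pseudomonotone $A$ with $\|A\cdot\|$ weakly sequentially lower semicontinuous on $C$, they proved weak convergence when

$$0\le\alpha_n\le\alpha<\frac{1-\mu}{2}\tag{1.2}$$

[15, Theorems 3.9 and 3.13]. They identified (1.2) as the weakness of the method, and reached coefficients in $[0,1]$ by adding a relaxation step with parameter below $1/3$.

Relaxation is also the source of large coefficients in the closest related work. Iutzeler and Hendrickx [6] allow alternated inertia up to $(1-\theta)/\theta$ for a $\theta$-averaged mapping. Shehu and Iyiola [12] allow coefficients below $(2-\gamma)/\gamma$ in a projection and contraction method with relaxation parameter $\gamma$. Another common device, going back to [1], reduces the coefficients during the run so as to enforce a summability condition. We know of no convergence theorem for the unrelaxed iteration (1.1) with arbitrarily large prescribed coefficients. A small common stepsize does not give one (see Remark 5.1).

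We show that (1.2) can be removed by treating odd and even steps differently. Throughout, $\alpha_n\ge0$ and $a_k:=\alpha_{2k+1}$.

1. Under the hypotheses of [15] on the problem, suitable versions of both stepsize rules give weak convergence whenever $\liminf_k a_k<\infty$ (Theorems 3.10 and 3.12). This covers every bounded sequence. Theorems 3.9 and 3.13 of [15] are special cases.
2. The condition is exact for bounded stepsize sequences prescribed in advance. Such a sequence can solve all $1$-Lipschitz problems of this class if and only if $\liminf_k a_k<\infty$ (Theorem 4.5).
3. For Lipschitz problems that are monotone or finite-dimensional, $\sum_k(1+a_k)^{-2}=\infty$ suffices (Theorem 4.1), so that $a_k=\sqrt k$ is allowed. This condition is necessary if the stepsizes are bounded and those of the odd steps are nonincreasing (Proposition 4.2).

Large inertia requires short steps, and we claim no acceleration. For constant inertia and stepsizes of period two, the orders of our stepsizes are the best possible (Remark 5.1).

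## 2. Preliminaries

We denote weak convergence by $\rightharpoonup$, the metric projection by $P_C$, and the normal cone of $C$ at $y$ by $N_C(y)$. Thus $y=P_Cx$ if and only if $x-y\in N_C(y)$. The operator $N_C$ is monotone, and $\|P_Cx-P_Cx'\|^2\le\langle x-x',P_Cx-P_Cx'\rangle$. A mapping that is uniformly continuous on bounded subsets of $\mathcal H$ is bounded on bounded sets.

**Definition 2.1.** The mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$.

**Lemma 2.2** (Minty's lemma; see [15, Lemma 2.2]). *Let $A$ be continuous and pseudomonotone, and let $x^*\in C$. Then $x^*\in VI(C,A)$ exactly when $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$.*

**Lemma 2.3** ([10]). *Let $S\subset\mathcal H$ be nonempty. If $\{\|x_n-x\|\}$ converges for each $x\in S$, and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ has a weak limit in $S$.*

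**Lemma 2.4** ([3]). *Let $B$ be maximal monotone with a zero, and let $t_n>0$ with $\sum t_n^2=\infty$. Then every sequence $z_{n+1}=(I+t_nB)^{-1}z_n$ converges weakly to a zero of $B$.*

**Lemma 2.5** (Carleman's inequality [5]). *For positive numbers $s_k$, one has $\sum_k(s_1\cdots s_k)^{1/k}\le e\sum_ks_k$.*

The next fact is also standard.

**Lemma 2.6.** *Let $r(\lambda)=w-P_C(w-\lambda Aw)$. If $0<\lambda<\lambda'$, then $\|r(\lambda)\|\le\|r(\lambda')\|\le(\lambda'/\lambda)\|r(\lambda)\|$.*

*Proof.* Put $r=r(\lambda)$ and $r'=r(\lambda')$. Monotonicity of $N_C$ and the Cauchy–Schwarz inequality give

$$0\le\Big\langle \frac r\lambda-\frac{r'}{\lambda'},\,r'-r\Big\rangle\le\Big(\frac{\|r\|}\lambda-\frac{\|r'\|}{\lambda'}\Big)\big(\|r'\|-\|r\|\big).$$

Both inequalities follow. □

## 3. Subgradient extragradient methods with large alternated inertia

We assume throughout that $VI(C,A)\ne\emptyset$. The following hypotheses are those of [15].

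**(A1)** $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$.

**(A2)** $A$ is pseudomonotone and $L$-Lipschitz continuous on $\mathcal H$, where $L$ need not be known.

**(A2†)** $A$ is pseudomonotone on $\mathcal H$ and uniformly continuous on bounded sets.

**(A3)** If $z_n\in C$ and $z_n\rightharpoonup z$, then $\|Az\|\le\liminf_n\|Az_n\|$.

We call steps $2k-1$ and $2k$ the *$k$-th block*. It ends with the extrapolation $w_{2k+1}=x_{2k+1}+a_k(x_{2k+1}-x_{2k})$. Put

$$r_n=w_n-y_n,\qquad e_n=x_{n+1}-y_n,\qquad g_k=Aw_{2k}-Aw_{2k-1}+\frac{r_{2k-1}}{\lambda_{2k-1}}.$$

The vector $g_k$ is available before $\lambda_{2k}$ is chosen, and it costs no further evaluation of $A$.

Fix $\mu\in(0,1)$ and $\alpha\in[0,\frac{1-\mu}2)$. Choose *damping factors* $\varepsilon_k$ so that each block is of one of two types:

$$\text{ordinary: }\ \varepsilon_k=1\text{ and }a_k\le\alpha;\qquad\qquad\text{damped: }\ 0<\varepsilon_k\le\frac1{3(1+a_k)}.\tag{3.1}$$

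Given base stepsizes $\tau_n>0$, we set

$$\lambda_{2k-1}=\varepsilon_k\tau_{2k-1},\qquad\lambda_{2k}=\min\{\tau_{2k},b_k\},\qquad\kappa_n=\lambda_n/\tau_n\in(0,1].\tag{3.2}$$

In an ordinary block, $b_k=+\infty$. In a damped block, $b_k$ is any positive number with

$$b_k\|g_k\|\le\varepsilon_k\|r_{2k-1}\|.\tag{3.3}$$

Such a number always exists. Indeed, if $r_{2k-1}=0$, then $w_{2k}=w_{2k-1}$ by Lemma 3.5(II) below, so $g_k=0$.

**Algorithm 3.1.** Take $\tau_1>0$, a summable sequence $\xi_n\ge0$, and $x_0,x_1\in\mathcal H$. For $n=1,2,\dots$:

**Step 1.** Form $w_n$ by (1.1) and $\lambda_n$ by (3.2).

**Step 2.** Compute $y_n$ and $x_{n+1}$ by (1.1).

**Step 3.** Put

$$\tau_{n+1}=\begin{cases}\min\Big\{\mu\,\dfrac{\kappa_n\|r_n\|^2+\kappa_n^{-1}\|e_n\|^2}{2\langle Aw_n-Ay_n,e_n\rangle},\ \tau_n+\xi_n\Big\},&\text{if }\langle Aw_n-Ay_n,e_n\rangle>0,\\[2mm]\tau_n+\xi_n,&\text{otherwise.}\end{cases}$$

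**Algorithm 3.2.** Take $\gamma>0$, $l\in(0,1)$, and $x_0,x_1\in\mathcal H$. For $n=1,2,\dots$:

**Step 1.** Form $w_n$ by (1.1). If $n=2k$, fix $b_k$.

**Step 2.** Let $\tau_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which the corresponding $\lambda_n$ and $y_n$ satisfy $\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

**Step 3.** Compute $x_{n+1}$ by (1.1).

**Remark 3.3.** Under (1.2) all blocks may be taken ordinary, and we recover Algorithms 3.1 and 3.2 of [15]. The summable increments $\xi_n$ are due to Liu and Yang [8]. One may stop when $w_n=y_n$ or $Ay_n=0$, because $y_n$ is then a solution. We analyze the infinite sequences.

**Remark 3.4.** The theorems of this section use the following condition.

**(D)** There is an infinite set $K\subset\mathbb N$ with $\inf_{k\in K}\varepsilon_k>0$ and $\sum_{k\notin K}(1+a_k)\varepsilon_k<\infty$.

It can be met whenever $\liminf_ka_k<\infty$. Choose $\bar a$ so that $K=\{k:a_k\le\bar a\}$ is infinite. Take $\varepsilon_k=\frac1{3(1+a_k)}$ for $k\in K$, and $\varepsilon_k=\frac{2^{-k}}{3(1+a_k)}$ otherwise. For bounded $\{a_k\}$ one can take $K=\mathbb N$.

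### 3.1. Convergence of Algorithm 3.1

Lemmas 3.5–3.8 serve both algorithms. Put $h_{2k-1}=1$, $h_{2k}=1+a_k$ and $f_n=w_{n+1}-y_n$. Since $w_{2k}=x_{2k}$, we have

$$w_{n+1}=w_n+h_n(e_n-r_n),\qquad f_n=h_ne_n-(h_n-1)r_n.\tag{3.4}$$

**Lemma 3.5.** *Let (A1) hold and let $A$ be pseudomonotone. For arbitrary $\lambda_n>0$, iteration (1.1) has the following properties.*

(I) $v_n:=(r_n-e_n)/\lambda_n\in Ay_n+N_C(y_n)$.

(II) $\|e_n\|^2\le\lambda_n\langle Aw_n-Ay_n,e_n\rangle$.

(III) $\|w_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-\|r_n\|^2+\|f_n\|^2$ *for every* $x^*\in VI(C,A)$.

(IV) $\|r_{2k}\|^2\le\|e_{2k-1}\|^2+\lambda_{2k}^2\|g_k\|^2$.

*Proof.* Let $c_n=r_n-\lambda_nAw_n\in N_C(y_n)$.

(I) Projection onto $T_n$ subtracts a nonnegative multiple of $c_n$. Hence $w_n-x_{n+1}\in\lambda_nAy_n+N_C(y_n)$.

(II) We have $y_n=P_{T_n}(w_n-\lambda_nAw_n)$, and $P_{T_n}$ is firmly nonexpansive.

(III) By (I) and pseudomonotonicity, $\langle v_n,y_n-x^*\rangle\ge\langle Ay_n,y_n-x^*\rangle\ge0$. Since $f_n-r_n=-h_n\lambda_nv_n$,

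$$\|w_{n+1}-x^*\|^2-\|w_n-x^*\|^2=\|f_n\|^2-\|r_n\|^2-2h_n\lambda_n\langle v_n,y_n-x^*\rangle .$$

(IV) Write $r=r_{2k}$, $e=e_{2k-1}$ and $b=\lambda_{2k}g_k$. Then $c_{2k}-(\lambda_{2k}/\lambda_{2k-1})c_{2k-1}=r-b$ and $y_{2k}-y_{2k-1}=e-r$. Monotonicity of $N_C$ yields

$$0\ge2\langle r-b,r-e\rangle=\|r\|^2+\|r-b-e\|^2-\|b\|^2-\|e\|^2.\qquad\square$$

Part (III) is the basic estimate of Solodov and Svaiter [13]. Part (IV) lets the decrease gained in an odd step pay for the following extrapolation.

Let $\sigma_0=\sqrt{\mu/(2-\mu)}\in[\mu,1)$. Then

$$\alpha<\frac{1-\mu}2=\frac{1-\sigma_0^2}{2(1+\sigma_0^2)}\le\frac{1-\sigma_0}{1+\sigma_0}.$$

We may therefore fix $\sigma\in(\sigma_0,1)$ with $\alpha+(1+\alpha)\sigma<1$. We shall check that both algorithms satisfy

$$\sup_n\tau_n<\infty,\qquad\|e_n\|\le\sigma\kappa_n\|r_n\|\quad\text{for all large }n.\tag{3.5}$$

**Lemma 3.6.** *Assume (A1), (A2†), (3.1)–(3.3) and (3.5).*

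(I) *The sequences $\{r_n\}$, $\{e_n\}$ and $\{f_n\}$ are square summable. In particular, $x_n-w_n$, $w_n-y_n$ and $y_{n+1}-y_n$ tend to $0$.*

(II) *For each $x^*\in VI(C,A)$, $\lim_n\|x_n-x^*\|$ exists.*

(III) *In every damped block of large index, $\|w_{2k+1}-y_{2k-1}\|\le4(1+a_k)\varepsilon_k\|r_{2k-1}\|$.*

*Proof.* Let $k$ be large. In an ordinary block, (3.4) and (3.5) give $\|f_n\|\le(\alpha+(1+\alpha)\sigma)\|r_n\|$ for $n=2k-1,2k$.

In a damped block, $\|f_{2k-1}\|=\|e_{2k-1}\|\le\varepsilon_k\|r_{2k-1}\|$. Lemma 3.5(IV) and (3.3) then give

$$\|r_{2k}\|^2\le2\varepsilon_k^2\|r_{2k-1}\|^2.\tag{3.6}$$

Also $\|f_{2k}\|\le(1+2a_k)\|r_{2k}\|$ by (3.4). Since $1+2(1+2a_k)^2\le8(1+a_k)^2$, we obtain

$$\|f_{2k-1}\|^2+\|f_{2k}\|^2\le8(1+a_k)^2\varepsilon_k^2\|r_{2k-1}\|^2\le\tfrac89\|r_{2k-1}\|^2.$$

Put $\nu=\max\{8/9,(\alpha+(1+\alpha)\sigma)^2\}<1$. In both cases,

$$\|f_{2k-1}\|^2+\|f_{2k}\|^2\le\nu\big(\|r_{2k-1}\|^2+\|r_{2k}\|^2\big).$$

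Applying Lemma 3.5(III) twice gives

$$\|w_{2k+1}-x^*\|^2\le\|w_{2k-1}-x^*\|^2-(1-\nu)\big(\|r_{2k-1}\|^2+\|r_{2k}\|^2\big).\tag{3.7}$$

Summation proves (I). It also shows that $\{\|w_{2k+1}-x^*\|\}$ converges, and (II) follows from this and (I).

Finally, $w_{2k+1}-y_{2k-1}=e_{2k-1}+(1+a_k)(e_{2k}-r_{2k})$. By (3.6), its norm is at most $(1+2\sqrt2(1+a_k))\varepsilon_k\|r_{2k-1}\|$. This proves (III). □

The next argument is standard; see [14, 15].

**Lemma 3.7.** *Assume (A1), (A2†) and (A3). If $z_j\in C$, $z_j\rightharpoonup z$, $u_j\in Az_j+N_C(z_j)$ and $u_j\to0$, then $z\in VI(C,A)$.*

*Proof.* We have $z\in C$, and we may suppose $Az\ne0$. By (A3), $\|Az_j\|$ is eventually bounded away from $0$. Fix $x\in C$ and put

$$\delta_j=|\langle u_j,x-z_j\rangle|,\qquad x'_j=x+\delta_j\frac{Az_j}{\|Az_j\|^2}.$$

Then $x_j'\to x$ and $\langle Az_j,x_j'-z_j\rangle\ge0$. Hence $\langle Ax_j',x_j'-z_j\rangle\ge0$, and in the limit $\langle Ax,x-z\rangle\ge0$. Lemma 2.2 applies. □

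**Lemma 3.8.** *Assume the hypotheses of Lemma 3.6, together with (A3) and (D). If $\|r_{2k-1}\|/\tau_{2k-1}\to0$, then $\{x_n\}$ converges weakly to a point of $VI(C,A)$.*

*Proof.* For large $k$ we have $\|v_{2k-1}\|\le2\|r_{2k-1}\|/(\varepsilon_k\tau_{2k-1})$, which tends to $0$ along $K$. By Lemma 3.7, all weak cluster points of $\{y_{2k-1}\}_{k\in K}$ are solutions.

We show that the other blocks create no further cluster points. By (D), every block of large index $i\notin K$ is damped. Suppose that $i$ is large and $i,i+1\notin K$. Since $y_{2i-1}\in C$ and $\{Aw_n\}$ is bounded, Lemma 3.6(III) gives a constant $M$ with

$$\|y_{2i+1}-y_{2i-1}\|\le\|w_{2i+1}-y_{2i-1}\|+\lambda_{2i+1}\|Aw_{2i+1}\|\le M\big((1+a_i)\varepsilon_i+\varepsilon_{i+1}\big).$$

For large $k\notin K$, let $j$ be the largest element of $K$ below $k$. Then $j\to\infty$ as $k\to\infty$, and

$$\|y_{2k-1}-y_{2j-1}\|\le\|y_{2j+1}-y_{2j-1}\|+2M\sum_{i>j,\ i\notin K}(1+a_i)\varepsilon_i\longrightarrow0.$$

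By Lemma 3.6(I), every weak cluster point of $\{x_n\}$ is therefore a weak cluster point of $\{y_{2k-1}\}_{k\in K}$. Lemmas 3.6(II) and 2.3 finish the proof. □

**Lemma 3.9.** *Under (A1) and (A2), Algorithm 3.1 satisfies (3.5), and $\tau_n\ge\min\{\tau_1,\mu/L\}$.*

*Proof.* We have

$$2\langle Aw_n-Ay_n,e_n\rangle\le2L\|r_n\|\|e_n\|\le L\big(\kappa_n\|r_n\|^2+\kappa_n^{-1}\|e_n\|^2\big),$$

so the lower bound follows by induction. Since $\tau_{n+1}\le\tau_n+\xi_n$, the sequence $\{\tau_n\}$ has a finite positive limit. Thus $\mu_n:=\mu\tau_n/\tau_{n+1}\to\mu$. Lemma 3.5(II) and Step 3 give

$$\|e_n\|^2\le\frac{\mu_n}2\big(\kappa_n^2\|r_n\|^2+\|e_n\|^2\big).$$

As $\mu_n/(2-\mu_n)\to\sigma_0^2<\sigma^2$, we obtain (3.5). □

**Theorem 3.10.** *Assume (A1), (A2) and (A3), and let $\liminf_ka_k<\infty$. Choose damping factors satisfying (3.1) and (D), for instance those of Remark 3.4. Then the iterates of Algorithm 3.1 converge weakly to a point of $VI(C,A)$.*

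*Proof.* Lemmas 3.9 and 3.6 give $\|r_n\|/\tau_n\to0$. Apply Lemma 3.8. □

### 3.2. Convergence of Algorithm 3.2

**Lemma 3.11.** *Under (A1) and (A2†), the line search of Algorithm 3.2 terminates, (3.5) holds, and $\|r_{2k-1}\|/\tau_{2k-1}\to0$. Under (A2), moreover, $\tau_n\ge\min\{\gamma,l\mu/L\}$.*

*Proof.* If $w_n\in VI(C,A)$, the first trial is accepted. Otherwise, for small trial values $\tau$, the stepsize $\lambda$ is a fixed positive multiple of $\tau$, and the trial point $y$ tends to $P_Cw_n$. If $w_n\notin C$, the left side of the test tends to $0$ and the right side to a positive number. If $w_n\in C$, then $\|Aw_n-Ay\|\to0$, while $\|w_n-y\|/\tau$ stays bounded away from $0$ by Lemma 2.6. So the search terminates. Under (A2), every $\tau\le\mu/L$ is accepted, which gives the lower bound.

By Lemma 3.5(II), $\|e_n\|\le\lambda_n\|Aw_n-Ay_n\|\le\mu\kappa_n\|r_n\|$. Hence (3.5) holds. By Lemma 3.6, the iterates are bounded and $r_n\to0$.

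It remains to consider odd $n$ with $\tau_n<\gamma$. The rejected point $\bar y_n=P_C(w_n-l^{-1}\lambda_nAw_n)$ satisfies $\|r_n\|\le\|w_n-\bar y_n\|\le\|r_n\|/l$ by Lemma 2.6. Its rejection and uniform continuity give

$$\frac{\|r_n\|}{\tau_n}\le\frac{\|w_n-\bar y_n\|}{\tau_n}<\frac{\|Aw_n-A\bar y_n\|}{l\mu}\longrightarrow0.\qquad\square$$

**Theorem 3.12.** *Assume (A1), (A2†) and (A3), and let $\liminf_ka_k<\infty$. Choose damping factors satisfying (3.1) and (D). Then the iterates of Algorithm 3.2 converge weakly to a point of $VI(C,A)$.*

*Proof.* Combine Lemmas 3.11 and 3.8. □

## 4. Inertial coefficients tending to infinity

The remaining case is $a_k\to\infty$. We first show that convergence survives for two subclasses if the growth is slow enough. We then establish the limits of what stepsizes can achieve.

**Theorem 4.1.** *Assume (A1) and (A2), and suppose that $A$ is monotone or that $\dim\mathcal H<\infty$. Let $\sum_k(1+a_k)^{-2}=\infty$. Choose damping factors satisfying (3.1) and $\sum_k\varepsilon_k^2=\infty$, for instance $\varepsilon_k=\frac1{3(1+a_k)}$. Then the iterates of Algorithms 3.1 and 3.2 converge weakly to a point of $VI(C,A)$.*

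*Proof.* By Lemmas 3.9 and 3.11, (3.5) holds and $\inf_n\tau_n>0$. Thus $\sum\lambda_n^2=\infty$, and Lemma 3.6 applies.

Suppose that $\dim\mathcal H<\infty$, so that (A3) is automatic. Since $\sum\lambda_n^2\|v_n\|^2<\infty$, along some subsequence $v_n\to0$ and $y_n\to x^*$. Lemma 3.7 gives $x^*\in VI(C,A)$, and Lemma 3.6 gives $x_n\to x^*$.

Suppose that $A$ is monotone. Then $B=A+N_C$ is maximal monotone [11], with zero set $VI(C,A)$. We compare $\{w_n\}$ with exact proximal sequences, as in the theory of almost-orbits [2]. Put $t_n=h_n\lambda_n$, so that $w_{n+1}=w_n-t_nv_n$ with $v_n\in By_n$. Fix $m$, let $z_m=w_m$, and for $n\ge m$ let

$$z_{n+1}=(I+t_nB)^{-1}z_n=z_n-t_nu_n,\qquad u_n\in Bz_{n+1}.$$

Set $d_n=t_n(v_n-u_n)$. Monotonicity gives $\langle d_n,w_{n+1}-z_{n+1}\rangle\ge\langle d_n,f_n\rangle$. Since $w_n-z_n=w_{n+1}-z_{n+1}+d_n$,

$$\|w_n-z_n\|^2\ge\|w_{n+1}-z_{n+1}\|^2+2\langle d_n,f_n\rangle+\|d_n\|^2\ge\|w_{n+1}-z_{n+1}\|^2-\|f_n\|^2.$$

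Hence $\|w_n-z_n\|^2\le\sum_{j\ge m}\|f_j\|^2=:\delta_m^2$ for all $n\geq m$, and $\delta_m\to0$.

By Lemma 2.4, $\{z_n\}$ converges weakly to some $x_m^*\in VI(C,A)$. Every weak cluster point of $\{w_n\}$ lies within $\delta_m$ of $x_m^*$. Letting $m\to\infty$ shows that the bounded sequence $\{w_n\}$ has only one weak cluster point, and that it lies in the closed set $VI(C,A)$. Finally, $x_n-w_n\to0$. □

In the rest of this section, $\{\lambda_n\}$ is any bounded sequence of positive stepsizes in (1.1), and $\Lambda=\sup_n\lambda_n$. Complex spaces are regarded as real Hilbert spaces.

**Proposition 4.2.** *Let $\mathcal H=\mathbb C^2$, $C=\mathbb C\times\{0\}$, $Ax=ix$ and $x_0=x_1=(1,1)$. Then $A$ is monotone and $VI(C,A)=\{0\}$. If $\{\lambda_{2k-1}\}$ is nonincreasing and $x_n\to0$, then $\sum_k(1+a_k)^{-2}=\infty$.*

*Proof.* The first assertion is immediate. Write $w_n=(z_n,z_n')$. Then $y_n=((1-i\lambda_n)z_n,0)$, and $T_n$ has normal vector $(0,(1-i\lambda_n)z'_n)$. Computing the projection and using (3.4), we get

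$$z_{n+1}=\big(1-h_n(i\lambda_n+\lambda_n^2)\big)z_n,\qquad z'_{n+1}=\frac{1-h_n+i\lambda_n}{1+i\lambda_n}\,z_n'.$$

Neither factor vanishes. Since $1-\lambda^2+\lambda^4\ge(1+\lambda^2)^{-1}$, for $a_k\ge1$ we have

$$\frac{|z_{2k+2}|^2}{|z_{2k}|^2}\ge\frac{1+(a_k^2-1)\lambda_{2k}^2}{1+\lambda_{2k+1}^2},\qquad\frac{|z'_{2k+2}|}{|z'_{2k}|}\ge\frac{a_k\lambda_{2k+1}}{1+\Lambda^2}.\tag{4.1}$$

Suppose that $\sum(1+a_k)^{-2}<\infty$, so that $a_k\ge1$ for all $k$ beyond some $k_0$. As $z_{2k}\to0$, the first inequality forces $\sum\lambda_{2k+1}^2=\infty$.

As $\{z'_{2k}\}$ is bounded, the second inequality gives a constant $M$ with $\prod_{j=k_0+1}^{k_0+m}a_j\lambda_{2j+1}\le M^m$ for all $m\ge1$. Because the odd stepsizes are nonincreasing,

$$\lambda_{2(k_0+m)+1}^2\le M^2\Big(\prod_{j=k_0+1}^{k_0+m}a_j^{-2}\Big)^{1/m}.$$

The right side is summable in $m$ by Lemma 2.5, a contradiction. □

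The next two propositions impose no monotonicity on the stepsizes.

**Proposition 4.3.** *Let $a_k\to\infty$ and $\limsup_k\lambda_{2k-1}>0$. There is a positive, nonincreasing, $1$-Lipschitz function $A:\mathbb R\to\mathbb R$ such that (1.1), with $C=[0,\infty)$ and $x_0=x_1=2$, generates an unbounded sequence $\{x_n\}$.*

Such a function is pseudomonotone, satisfies (A3), and has $VI(C,A)=\{0\}$.

*Proof.* Choose $c\in(0,1]$ with $\lambda_n\ge c$ for infinitely many odd $n$. Put $Ax=1$ for $x\le0$ and $Ax=1-x$ on $[0,\frac12]$.

We extend $A$ inductively. Suppose that it has been defined on $(-\infty,R]$, that these values determine the run up to $w_m$ for some odd $m$, and that $w_m\ge R+1$. Initially $R=\frac12$ and $m=1$. For $0\le\delta\le A(R)$, extend $A$ by

$$A_\delta x=\max\{\delta,\ A(R)-(x-R)\},\qquad x\ge R.$$

Starting from $w_m$, consider the unconstrained recursion

$$y_n=w_n-\lambda_nA_\delta w_n,\qquad w_{n+1}=w_n-h_n\lambda_nA_\delta y_n.$$

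Since $A_\delta$ is nonnegative and nonincreasing, $w_n\ge y_n\ge w_{n+1}$. For $\delta=0$ the recursion stays at $w_m>0$. For $\delta=A(R)$ it tends to $-\infty$, because $\sum\lambda_n=\infty$.

Choose $n=2k-1>m$ with $\lambda_n\ge c$, so large that $a_kc^2/2\ge w_m+1$ and that $y_n<0$ for $\delta=A(R)$. By continuity, $y_n=0$ for some $\delta>0$. Fix $A=A_\delta$ on $(-\infty,w_m]$. For $m\le j\le n$ we have $y_j\ge0$. Hence $T_j=\mathbb R$, and these steps of (1.1) agree with the unconstrained recursion.

Now $w_n=\lambda_nAw_n$ and $x_{n+1}=-\lambda_n(1-Aw_n)$. If $w_n\ge\frac12$, then $1-Aw_n\ge\frac12$. Otherwise $1-Aw_n=w_n\ge c/2$. In both cases $x_{n+1}\le-c^2/2$.

The following even step has $y_{n+1}=0$, $T_{n+1}=C$ and $x_{n+2}=0$. Therefore

$$w_{n+2}=-a_kx_{n+1}\ge w_m+1.$$

The induction continues with $(R,m)$ replaced by $(w_m,n+2)$, and it defines $A$ on all of $\mathbb R$. Along the selected indices, $x_{m+1}\ge w_m-\Lambda\to\infty$. □

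When the odd stepsizes tend to zero, we use a lacunary unitary group, a classical device in ergodic theory. Its orbit approaches $0$ weakly along one sequence of times and returns to its starting point along another. We slow the orbit down at the former times, so that the stepsizes are very small by the time of the next return.

**Proposition 4.4.** *Let $a_k\to\infty$ and $\lambda_{2k-1}\to0$. On $C=\mathcal H=L^2([0,1];\mathbb C)$ there is a $1$-Lipschitz pseudomonotone mapping $A$, satisfying (A3) and $VI(C,A)=\{0\}$, such that the sequence generated by (1.1) from $x_0=x_1=1$ does not converge weakly to $0$.*

*Proof.* **Step 1: the mapping.** Let $\rho_1,\rho_2,\dots$ be the Rademacher functions. Put

$$q_k=4^{-k^2},\qquad t_k=\frac\pi{2q_k},\qquad\zeta=1+\sum_{k\ge1}q_k\rho_k,\qquad Bx=i\zeta x.$$

The function $\zeta$ takes values in $I=[\frac12,\frac32]$, and $B$ is skew and injective. The numbers $4t_k$ and $4t_kq_j$ with $j\le k$ are multiples of $2\pi$, and $t_k\sum_{j>k}q_j\to0$. Hence

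$$e^{-4it_k\zeta}\to1\quad\text{uniformly}.\tag{4.2}$$

Let $W_k$ be the space of functions $\rho_kF(\rho_1,\dots,\rho_{k-1})$ with $F$ complex-valued. These spaces are finite-dimensional and mutually orthogonal. Define

$$\omega(t)=\sup\Big\{\sum_{j\text{ odd}}u_j^2:\ 0\le u_j\le\lambda_j,\ \sum_{j\text{ odd}}u_j\le t\Big\}.$$

For every $J$ we have $\omega(t)\le J\Lambda^2+t\sup_{j\ge J,\ j\text{ odd}}\lambda_j$, so $\omega(t)=o(t)$. Consequently,

$$\theta_k:=q_k\big(1+\omega(t_k+2)\big)+q_{k+1}/q_k\longrightarrow0.$$

Choose integers $N_k$ and numbers $\delta_k>0$ with

$$\lambda_j\le\frac{2^{-k}}{t_{k+1}}\ \text{ for odd }j>N_k,\qquad2\delta_k\sum_{j\le N_k}h_j\lambda_j<1.\tag{4.3}$$

Put $\beta=1/(10\max\{1,\Lambda\})$ and $\varphi_k(x)=\delta_k+\big(\operatorname{dist}(x,W_k)-\sqrt{\theta_k}\big)_+$. Set

$$\varphi(x)=\min\Big\{1,\ \|x\|,\ \inf_k\varphi_k(x)\Big\},\qquad\psi(x)=\frac{\beta\varphi(x)}{\max\{1,\|Bx\|\}},\qquad Ax=\psi(x)Bx.$$

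The function $\varphi$ is $1$-Lipschitz, and $Ax$ is $\beta\varphi(x)$ times the projection of $Bx$ onto the unit ball. So $A$ has Lipschitz constant at most $5\beta/2\le1$.

Each $\varphi_k$ is convex and continuous, hence weakly lower semicontinuous. If $z_j\rightharpoonup z$ and $k_j\to\infty$, then $P_{W_{k_j}}z_j\rightharpoonup0$ by orthogonality, so $\liminf_j\varphi_{k_j}(z_j)\ge\|z\|$. These two facts show that $\varphi$ is weakly sequentially lower semicontinuous. Taking $z_j=z$ also shows that $\varphi(z)>0$ for $z\ne0$.

Therefore $\|Ax\|=\beta\varphi(x)\min\{1,\|Bx\|\}$ satisfies (A3). Each $Ax$ is a positive multiple of $Bx$, so $A$ is pseudomonotone, and its only zero is $0$.

**Step 2: the iterates.** Put $s_n'=\lambda_n\psi(w_n)\le\frac1{10}$ and $s_n=h_n\lambda_n\psi(y_n)$. Then

$$y_n=(1-is_n'\zeta)w_n,\qquad w_{n+1}=p_n(\zeta)w_n,\qquad p_n(z)=1-is_nz-s_ns_n'z^2.$$

We have $\|y_n-w_n\|\le\varphi(w_n)/10$ and $\|Bw_n\|\le\|By_n\|\le1.1\|Bw_n\|$. Hence $\frac12\psi(w_n)\le\psi(y_n)\le2\psi(w_n)$, which gives

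$$s_n'\le2s_n/h_n,\qquad s_n\le2h_n\lambda_n\varphi(w_n).\tag{4.4}$$

For $0\le z\le\frac32$,

$$|p_n(z)|^2=1+s_n(s_n-2s_n')z^2+(s_ns_n')^2z^4\ge\tfrac12(1+s_n^2z^2).\tag{4.5}$$

Let $u_n=\min\{s_n,1\}$. Write $p_n(z)=\exp(-iu_nz+\chi_n(z))$ on $[0,\frac32]$, with $\chi_n$ smooth and $\chi_n(0)=0$. There is an absolute constant $M$ for which the following hold on $I$:

- (a) $|\chi_n'|\le Mu_n^2$.
- (b) If $s_n\le1$, and in particular if $n$ is odd, then $|\chi_n|\le Mu_n^2$.
- (c) If $h_n\ge8$, then $\operatorname{Re}\chi_n\ge u_n^2/32$.

Indeed, for $s_n\le1$ we have $p_n'+is_np_n=O(s_n^2)$ on $[0,\frac32]$ by (4.4). Division by $p_n$ gives (a), and integration from $0$ gives (b). For $s_n>1$, (4.5) shows that $p_n'/p_n$ is bounded on $I$, which gives (a). If $h_n\ge8$, then $s_n'\le s_n/4$ and $|p_n|^2\ge1+u_n^2/8$ on $I$, which gives (c).

Put $U_n=\sum_{j<n}u_j$ and $X_n=\sum_{j<n}\chi_j$. Then

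$$w_n=\exp\big(-iU_n\zeta+X_n(\zeta)\big).\tag{4.6}$$

Suppose that $x_n\rightharpoonup0$. Then $\{w_n\}$ is bounded, because $w_n=x_n$ for even $n$, and $\|w_n\|\le\sqrt2\|w_{n+1}\|$ by (4.5). Also $h_n\ge8$ for all large even $n$. Thus (b), (c) and (4.6) give a constant $M_1$ with

$$\sum_{j<n}u_j^2\le M_1\Big(1+\sum_{j<n,\ j\text{ odd}}u_j^2\Big)\le M_1\big(1+\omega(U_n)\big).\tag{4.7}$$

**Step 3: the delays.** Let $t_k\le U_n\le t_k+2$. Put $\zeta_k=1+\sum_{j<k}q_j\rho_j$ and

$$E=X_n(\zeta)-X_n(\zeta_k)-iU_n(\zeta-\zeta_k)+it_kq_k\rho_k.$$

We have $|\zeta-\zeta_k|\le2q_k$ and $|\zeta-\zeta_k-q_k\rho_k|\le2q_{k+1}$. By (a) and (4.7), $|E|\le M_2\theta_k$, with $M_2$ independent of $n$ and $k$. Since $e^{-it_kq_k\rho_k}=-i\rho_k$,

$$e^{-E}w_n=-i\rho_k\exp\big(-iU_n\zeta_k+X_n(\zeta_k)\big)\in W_k.$$

Therefore $\operatorname{dist}(w_n,W_k)=O(\theta_k)$. For all $k$ at least some $k_0$, this distance is at most $\sqrt{\theta_k}$. Then $\varphi(w_n)\le\delta_k$, and $u_n\le2h_n\lambda_n\delta_k$ by (4.4).

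The increments of $\{U_n\}$ are at most $1$. So before $U_n$ exceeds $t_k+2$, the steps that start in $[t_k,t_k+2]$ must contribute more than $1$ in total. By (4.3), for $k\ge k_0$ the inequality $U_n>t_k+2$ implies $n>N_k$.

It follows that the odd indices $j$ with $t_k+2<U_j\le t_{k+1}+2$ contribute at most

$$\frac{2^{-k}}{t_{k+1}}(t_{k+1}-t_k+1)\le2^{-k}$$

to $\sum u_j^2$. The indices with $U_j\le t_{k_0}+2$ contribute at most $t_{k_0}+3$. Hence $\sum_{j\text{ odd}}u_j^2<\infty$, and (4.7) gives $\sum_ju_j^2<\infty$.

**Step 4: conclusion.** Now $s_n\to0$, so $w_{n+1}-w_n\to0$. By (b), $X_n$ converges uniformly on $I$ to a bounded function $X$.

If $U_n\to U<\infty$, then $w_n\to e^{-iU\zeta+X(\zeta)}\ne0$. Otherwise, since $u_n\to0$, there are indices $n_k$ with $U_{n_k}-4t_k\to0$. Then (4.2) and (4.6) give $w_{n_k}\to e^{X(\zeta)}\ne0$. In both cases $\{x_{2k}\}=\{w_{2k}\}$ has a nonzero strong cluster point, which contradicts $x_n\rightharpoonup0$. □

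Given $\{\alpha_n\}$, we say that a bounded positive sequence $\{\lambda_n\}$ *solves* a class of problems if (1.1) converges weakly to a solution for every problem in the class and all starting points.

**Theorem 4.5.** *Let $\mathcal P$ be the class of solvable problems satisfying (A1), (A2) with $L=1$, and (A3).*

(I) *Some bounded positive sequence $\{\lambda_n\}$ solves $\mathcal P$ if and only if $\liminf_ka_k<\infty$.*

(II) *Let $\{a_k\}$ be nondecreasing. Some bounded positive sequence $\{\lambda_n\}$ with $\{\lambda_{2k-1}\}$ nonincreasing solves all solvable monotone $1$-Lipschitz problems if and only if $\sum_k(1+a_k)^{-2}=\infty$. The same holds for the finite-dimensional problems in $\mathcal P$.*

*Proof.* Necessity in (I) follows from Propositions 4.3 and 4.4. Necessity in (II) follows from Proposition 4.2.

For sufficiency, take all blocks damped, with $\varepsilon_k$ as in Remark 3.4 for (I), and $\varepsilon_k=\frac1{3(1+a_k)}$ for (II). Put

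$$\lambda_{2k-1}=\mu\varepsilon_k,\qquad\lambda_{2k}=\mu\varepsilon_k^2/3.\tag{4.8}$$

Lemma 3.5(II) gives $\|e_n\|\le\|r_n\|$, so

$$\|g_k\|\le\big(2+\lambda_{2k-1}^{-1}\big)\|r_{2k-1}\|\le3\|r_{2k-1}\|/\lambda_{2k-1}.$$

Thus $b_k=\mu\varepsilon_k^2/3$ satisfies (3.3). With this choice and $\gamma=\mu$, Algorithm 3.2 always accepts its first trial and produces the stepsizes (4.8). Theorems 3.12 and 4.1 apply. □

## 5. Further remarks

**Remark 5.1.** Both the dependence on parity and the size of the damping are forced. Let $a_k\equiv a>1$, and use stepsizes $\lambda_{2k-1}=\lambda$ and $\lambda_{2k}=\lambda'$ in $(0,1]$. By (4.1), convergence on the problem of Proposition 4.2 requires

$$\lambda<\frac2a,\qquad\lambda'<\frac{\lambda}{\sqrt{a^2-1}}.$$

Hence no common stepsize $\lambda=\lambda'\in(0,1]$ works when $a\ge\sqrt2$. The stepsizes (4.8) are

$$\lambda=\frac{\mu}{3(1+a)},\qquad\lambda'=\frac{\mu}{27(1+a)^2},$$

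and both have the largest possible order as $a\to\infty$.

**Remark 5.2.** In [15] the even iterates are eventually Fejér monotone with respect to $VI(C,A)$. Here, by (3.7), the extrapolated points $w_{2k+1}$ have this property. For Algorithm 3.2 it holds from the first block.

**Remark 5.3.** The necessity in Theorem 4.5(I) concerns stepsizes fixed in advance, because the counterexamples are built from them. Proposition 4.2 uses one fixed problem, so it also applies to adaptive rules, but it requires nonincreasing odd stepsizes. We do not know whether an unrestricted adaptive rule can go beyond either condition.
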